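# Inner approximations of 2-monotone lower probabilities: the price of a short description

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the replacement of a lower probability on $n$ outcomes by an inner approximation from a prescribed family. We ask what fraction of the mean imprecision can be retained when a member of the family is specified, to accuracy $1/n$, by $b$ bits. Let $n$ be large, $n^3\le b\le 2^n$ and $L=\ln(16n/\log_2 b)$. We show that some such family retains a fraction $1/(16L)$ for every 2-monotone lower probability, and that no such family, whatever its form, guarantees more than $O(L^{-1/5}\ln L)$. Polynomial descriptions therefore retain a fraction $(\ln n)^{-\Theta(1)}$ in the worst case, and a fixed fraction requires $2^{\Omega(n)}$ bits. By contrast, polynomial descriptions lose only a constant factor for outer approximations, and for inner approximations of 3-monotone models. We derive consequences for the optimal inner approximations of random assessments and for decision making. The negative results are asymptotic, with very large constants.

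**Keywords** Coherent lower probabilities · 2-Monotone capacities · Inner approximations · Metric entropy · Decision making

## 1 Introduction

Expected utility asks the decision maker for a single probability measure. When the evidence does not single one out, a common remedy is to work with a set of measures and its lower envelope (Walley, 1991), and to choose by one of the criteria surveyed in Troffaes (2007). The remedy is expensive, because a lower probability on $n$ outcomes is a table with $2^n$ entries.

Miranda, Montes and Presa (2023) proposed to replace the model by an *inner approximation*: a model with a smaller credal set, taken from a convenient family and as close as possible to the original. They showed how to find optimal ones among 2-monotone capacities, belief functions and three distortion models. They left probability intervals, p-boxes and possibility measures for future work. Behind all these cases lies one question: how much must be lost in exchange for a manageable model?

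We answer this question for 2-monotone initial models, for all families at once and up to the value of an exponent. The only feature of a family that we use is the number $b$ of bits needed to specify one of its members. Loss is measured by the distance of Baroni and Vicig (2005), which for nested models is proportional to the drop in mean imprecision. For large $n$ and $n^3\le b\le2^n$, the best fraction of the mean imprecision that can be guaranteed lies between
$$\frac1{16L}\qquad\text{and}\qquad O\Big(\frac{\ln L}{L^{1/5}}\Big),\qquad\text{where } L=\ln\frac{16n}{\log_2 b}.$$
In particular, for every family with $b=2^{o(n)}$ there is an almost vacuous 2-monotone model whose inner approximations in that family are all almost precise, on average over the events. On this model the family does asymptotically no better than a single probability measure.

After some preliminaries in Sect. 2, we state this result and its two ingredients in Sect. 3. In Sect. 4 we compare it with other kinds of approximation, and in Sect. 5 we apply it to decision making. Sect. 6 contains some final remarks. All proofs are given in the Appendix.

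## 2 Preliminary concepts

Let $\mathcal X$ have $n\ge2$ elements. A *coherent lower probability* $\underline P$ is the lower envelope of a non-empty set of probability measures on $\mathcal X$. Its *credal set* is $\mathcal M(\underline P)=\{P\mid P\ge\underline P\}$, and its conjugate is $\overline P(A)=1-\underline P(A^c)$.

We call $\underline P$ *2-monotone* when $\overline P$ is submodular:
$$\overline P(A\cup B)+\overline P(A\cap B)\le\overline P(A)+\overline P(B)\qquad\forall A,B\subseteq\mathcal X.$$
Every increasing submodular function with values $0$ at $\emptyset$ and $1$ at $\mathcal X$ arises in this way (Shapley, 1971). We call $\underline P$ *3-monotone* when, in addition, its third-order differences are non-negative.

We call $\underline P$ a *belief function* when $\underline P(A)=\sum_{B\subseteq A}m(B)$ for some probability distribution $m$ on the non-empty events. It is *2-additive* when $m$ is concentrated on singletons and pairs. The families of 2-monotone lower probabilities and of belief functions are denoted by $\mathcal C_2$ and $\mathcal C_\infty$.

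A coherent $\underline Q$ is an *inner approximation* of $\underline P$ if $\underline Q\ge\underline P$, and an *outer approximation* if $\underline Q\le\underline P$. The *BV-distance* and the *mean imprecision* are
$$d_{\rm BV}(\underline P,\underline Q)=\sum_{A\subseteq\mathcal X}|\underline P(A)-\underline Q(A)|,\qquad \operatorname{imp}(\underline P)=2^{-n}\sum_{A\subseteq\mathcal X}\big(\overline P(A)-\underline P(A)\big).$$
Pairing each event with its complement shows that, for an inner approximation,
$$d_{\rm BV}(\underline P,\underline Q)=2^{n-1}\big(\operatorname{imp}(\underline P)-\operatorname{imp}(\underline Q)\big).\tag{1}$$
Minimising the BV-distance thus means retaining as much mean imprecision as possible. The worst inner approximations are the measures in $\mathcal M(\underline P)$, and they are at distance at most $2^{n-1}$.

A *random event* is always uniformly distributed on the $2^n$ events, unless another law is specified.

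## 3 Inner approximations with a short description

### 3.1 Summary of earlier results

Outer approximations in $\mathcal C_2$ and $\mathcal C_\infty$ were studied by Montes et al. (2018, 2019), and inner ones by Miranda et al. (2023). The $k$-additive belief functions that dominate a capacity were studied by Miranda et al. (2006). These works concern the computation and structure of approximations within given families.

For submodular functions, the known obstructions to short descriptions are pointwise. Balcan and Harvey (2018) showed that some matroid rank functions have no polynomial description that is correct on every set within a factor $\tilde o(n^{1/3})$. Their hard sets are small and have negligible weight in the BV-distance. On average over all sets, Feldman and Vondrák (2016) showed that bounded submodular functions are close to functions of a bounded number of elements.

The closest works to ours concern submodular maximisation. Chekuri et al. (2026) used Reed–Muller codes to build a symmetric submodular function that is small on the support of a pairwise independent distribution. Their function has a polynomial description. Adamczyk et al. (2026, Thm. 1.3) showed that a non-negative submodular function can stay below $1/2+o(1)$ times its mean on polynomially many random sets. They left open whether such a sample attains their universal approximation guarantee.

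### 3.2 The size of a family

**Definition 1** The *size* of a family $\mathcal C$ of coherent lower probabilities on $\mathcal X$ is the least integer $b\ge0$ such that $\mathcal C$ can be covered by $2^b$ sets of diameter at most $1/n$ in the distance $\max_A|\underline Q(A)-\underline Q'(A)|$.

We say that $\mathcal C$ *guarantees the fraction* $\theta$ if every $\underline P\in\mathcal C_2$ has an inner approximation $\underline Q\in\mathcal C$ with $\operatorname{imp}(\underline Q)\ge\theta\operatorname{imp}(\underline P)$.

The members of $\mathcal C$ need not be 2-monotone, and no limit is placed on the time spent in choosing one.

**Example 1** The family $\mathcal C_\infty$, which includes p-boxes, necessity measures and linear vacuous models, has size at most $4n^4$. To see this, draw $4n^3$ events from $m$. By Hoeffding's inequality, with positive probability the empirical belief function is within $1/(2n)$ of the original on all events.

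Rounding the parameters shows that probability intervals and total variation models have size $O(n\log n)$, and that lower envelopes of $M$ measures have size $O(Mn\log n)$. The models that a Boolean circuit with $M\ge n$ gates can evaluate to within $1/(2n)$ have size $O(M\log M)$. ♦

Our main result is the following.

**Theorem 1** *There are absolute constants $C$ and $n_0$ with the following property. Let $n\ge n_0$, let $b$ be an integer with $n^3\le b\le2^n$, and put*
$$L=\ln\frac{16n}{\log_2b},\qquad\varepsilon=C\,\frac{\ln L}{L^{1/5}}.$$

(i) *For every family $\mathcal C$ of size at most $b$ there is a 2-monotone $\underline P$ with $\operatorname{imp}(\underline P)\ge1-\varepsilon$ such that every inner approximation $\underline Q\in\mathcal C$ of $\underline P$ has $\operatorname{imp}(\underline Q)\le\varepsilon$.*

(ii) *There is a family $\mathcal C\subseteq\mathcal C_2$ of size at most $b$ that guarantees the fraction $1/(16L)$.*

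Item (ii) also applies to an arbitrary coherent lower probability, if we take its best 2-monotone inner approximation as the benchmark. The two ends of the range of $b$ give the next result.

**Corollary 2**

(i) *For large $n$ and $n^3\le b\le2^{n^{0.99}}$, the best fraction guaranteed by a family of size at most $b$ lies between $1/(16\ln n)$ and $O((\ln n)^{-1/5}\ln\ln n)$.*

(ii) *For every $\theta\in(0,1/2)$ there is $a=\exp(-O(\theta^{-6}))$ such that, for large $n$, any family that guarantees the fraction $\theta$ has size greater than $2^{an}$. The same holds for any family that contains, for each $\underline P\in\mathcal C_2$, an inner approximation at BV-distance at most $(1/2-\theta)2^n$.*

(iii) *For every $a\in(0,1]$ and large $n$, some family of size at most $2^{an}$ guarantees a positive fraction that depends only on $a$.*

### 3.3 Random assessments

The models in Theorem 1(i) come from the following construction. A 2-monotone model can be almost precise on exponentially many random events while being almost vacuous on nearly all events.

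**Theorem 3** *There is an absolute constant $C_0$ with the following property. Let $m\ge2$, assume that $L_m=\ln(n/\ln m)\ge3$, and put $\varepsilon_0=C_0L_m^{-1/5}\ln L_m$. Let $A_1,\dots,A_m$ be independent random events. With probability at least $1-\varepsilon_0$ there is a 2-monotone $\underline P$ such that:*

(a) $\tfrac12-\varepsilon_0\le\underline P(A_i)\le\overline P(A_i)\le\tfrac12+\varepsilon_0$ *for every $i$;*

(b) $\underline P(B)\le\varepsilon_0$ *for all but a fraction $\varepsilon_0$ of the events $B$.*

The function $\overline P-\underline P$ is non-negative, symmetric and submodular. Hence, for such sample sizes, the factor $1/2$ of Adamczyk et al. (2026, Thm. 1.3) can be replaced by $O(\varepsilon_0)$.

Theorem 3 also shows that the two linear programs of Miranda et al. (2023, Prop. 3) can have optimal values at opposite extremes.

**Corollary 4** *In the setting of Theorem 3, assume that $m\ge4n^6$. Let $\underline E$ be the lower envelope of all $P$ with $|P(A_i)-1/2|\le\varepsilon_0$ for every $i$. With probability at least $1-2\varepsilon_0$, such measures exist and*
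$$\min_{\underline Q\in\mathcal C_2,\ \underline Q\ge\underline E}d_{\rm BV}(\underline E,\underline Q)\le2\varepsilon_0\,2^n,\qquad \min_{\underline Q\in\mathcal C_\infty,\ \underline Q\ge\underline E}d_{\rm BV}(\underline E,\underline Q)\ge\big(\tfrac12-6\varepsilon_0\big)2^n.$$

### 3.4 Belief functions and block models

The family in Theorem 1(ii) combines two kinds of model.

**Definition 2** A 2-monotone $\underline Q$ is an *$s$-block model* if there is a partition of $\mathcal X$ into events $D_1,D_2,\dots$ of at most $s$ elements such that $\overline Q(A)=\sum_j\overline Q(A\cap D_j)$ for every $A$.

**Theorem 5** *Let $\underline P$ be 2-monotone and $1\le s\le n$. Then $\underline P$ has an inner approximation $\underline Q$ of one of the following kinds:*

(a) *a 2-additive belief function with $\operatorname{imp}(\underline Q)\ge\operatorname{imp}(\underline P)/\big(16\ln(2n/s)\big)$;*

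(b) *an $s$-block model with $\operatorname{imp}(\underline Q)\ge\operatorname{imp}(\underline P)/4$.*

When (a) fails, linear programming duality gives a balanced family of events, of the kind used by Miranda et al. (2023) for distortion models. This family separates all pairs of outcomes at low cost, and we use it to split $\mathcal X$ into blocks. The splitting adapts an argument of Razborov (1992); see also Chekuri et al. (2026, Lemma 2.5).

## 4 Comparison with other approximations

Miranda et al. (2023) found that inner and outer approximations share most of the properties they examined. Theorem 1 reveals a difference between them. The obstruction also disappears one step higher in the hierarchy of monotonicity. The next proposition collects simple consequences of known results.

**Proposition 6**

(i) *For every $\theta>0$ there is a subfamily of $\mathcal C_2$ of size $O_\theta(\log n)$ that contains a model within BV-distance $\theta2^n$ of each $\underline P\in\mathcal C_2$.*

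(ii) *Every $\underline P\in\mathcal C_2$ has an outer approximation $\underline Q$ that is a total variation model and satisfies $\operatorname{imp}(\underline Q)\le4\operatorname{imp}(\underline P)$.*

(iii) *Every 3-monotone $\underline P$ has an inner approximation $\underline Q$ that is a 2-additive belief function and satisfies $\operatorname{imp}(\underline Q)\ge\operatorname{imp}(\underline P)/2$.*

Compare item (i) with Corollary 2(ii). For a fixed accuracy $\theta<1/2$, requiring the approximation to be inner raises the length of the description from logarithmic to exponential.

## 5 Decision making with short inner approximations

Miranda et al. (2023, Sect. 5) compared the decisions of a model and of its approximations under five criteria: Γ-maximin, Γ-maximax, maximality, interval dominance and E-admissibility. We refer to Troffaes (2007) for their definitions.

Given an event $B$, consider three alternatives: the bet $I_B$, the bet $I_{B^c}$, and a sure utility of $1/3$.

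**Proposition 7** *Let $\mathcal C$, $\underline P$ and $\varepsilon$ be as in Theorem 1(i), and let $\underline Q\in\mathcal C$ be an inner approximation of $\underline P$. For all but a fraction $6\varepsilon$ of the events $B$, both of the following hold:*

(i) *under $\underline P$, the sure utility is the unique Γ-maximin alternative, and it is also optimal under maximality and interval dominance;*

(ii) *under $\underline Q$, all five criteria reject it.*

## 6 Concluding remarks

### 6.1 Summary

Table 1 gathers the sizes needed for the different tasks when $n$ is large and $\theta\in(0,1/2)$ is fixed.

**Table 1** Size of a family that achieves a given guarantee

| Approximation | Initial model | Guarantee | Size |
|---|---|---|---|
| Unconstrained | 2-monotone | $d_{\rm BV}\le\theta2^n$ | $O(\log n)$ suffices |
| Outer | 2-monotone | Mean imprecision grows at most fourfold | $O(n\log n)$ suffices |
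| Inner | 3-monotone | Fraction $1/2$ retained | $O(n^2\log n)$ suffices |
| Inner | 2-monotone | Fraction $1/(16\ln n)$ retained | $n^3$ suffices |
| Inner | 2-monotone | Fraction $\theta$ retained, or $d_{\rm BV}\le\theta2^n$ | $2^{\Omega(n)}$ is necessary |

### 6.2 Future research

We have not determined the exponent of $L$: Theorem 1 places it between $1/5$ and $1$. The constants in Theorems 1(i) and 3 are so large that these results say nothing about small possibility spaces. Theorem 5 is an existence result, and it would be useful to find its approximations with polynomially many evaluations of $\underline P$ when $s=O(\log n)$.

## Appendix A. Proofs

Most of the work goes into Theorem 3. We first build a submodular functional on the cube $\{-1,1\}^m$, which is far larger than $\mathcal X$. We show that its Taylor polynomials remain accurate on neighbourhoods defined by low-degree Fourier coefficients. We then glue these polynomials into a function on $[0,1]^{\mathcal X}$.

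Several ingredients are borrowed.

- The Reed–Muller rank function is the example of Chekuri et al. (2026), and Lemma 8(c) follows the argument of Kudekar et al. (2017).
- The replacement of coordinates in Lemma 9 is that of the invariance principle (Mossel, 2010).
- Lemma 10 is a dense model theorem in the manner of Reingold et al. (2008).
- The gluing follows Whitney (1934).
- Absorbing small errors in a concave quadratic term is a device of Vondrák (2013).

Until the end of the proof of Theorem 3, $k$ is an odd integer larger than a suitable absolute constant, and
$$K=2^k,\quad\rho=1-k^{-1/2},\quad d=\lceil3k^{3/2}\rceil,\quad\ell=20d,$$
$$\tau=K^{-3d},\quad\Delta=K^{-3\ell},\quad r=\lceil\log_2(5\ell+2)\rceil.$$

Let $Z=\mathbb F_2^k$, and let $\mathcal R_j$ be the space of polynomial functions $Z\to\mathbb F_2$ of degree at most $j$. For $k'=(k-1)/2$ we have $\dim\mathcal R_{k'}=K/2$. Put
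$$\gamma(S)=\frac2K\dim\{p|_S\mid p\in\mathcal R_{k'}\},\qquad S\subseteq Z.$$
This is a multiple of a matroid rank function, with $\gamma(Z)=1$.

Let $\Gamma:[0,1]^Z\to[0,1]$ be the multi-affine function that agrees with $\gamma$ on indicators, and write $\partial_S=\prod_{z\in S}\partial_z$. Each derivative of $\Gamma$ is an average of differences of $\gamma$, so
$$0\le\partial_z\Gamma\le2/K,\qquad\partial_z\partial_{z'}\Gamma\le0,\qquad|\partial_S\Gamma|\le2^{|S|}.\tag{A.1}$$

**Lemma 8** *Let $p$ be uniform in $\mathcal R_r$.*

(a) *The values of $p$ at any $5\ell+2$ distinct points are independent fair bits.*

(b) $\mathbb E\,\gamma(\{p=0\})\le1/2+r/\sqrt k$.

(c) $\Gamma(1/2,\dots,1/2)\ge1-O(\ln k/k)$.

**Proof** (a) The dual code of $\mathcal R_r$ has minimum distance $2^{r+1}$ (MacWilliams & Sloane, 1977, Ch. 13).

(b) Let $S=\{p=0\}$. The kernels of the restrictions of $\mathcal R_{k'}$ to $S$ and to $S^c$ contain $p\mathcal R_{k'-r}$ and $(1+p)\mathcal R_{k'-r}$, respectively. The sum of these two spaces contains $\mathcal R_{k'-r}$, whose dimension is at least $K/2-r\binom k{k'}\ge K/2-rK/\sqrt k$. Hence $\gamma(S)+\gamma(S^c)\le1+2r/\sqrt k$. Finally, $S$ and $S^c$ have the same law.

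(c) Include each point of $Z\setminus\{0\}$ in a set $S$ independently with probability $t$, and let $e(t)$ be the probability that $\gamma(S\cup\{0\})=\gamma(S)$. Since $\gamma$ is invariant under translations,
$$\frac d{dt}\Gamma(t,\dots,t)=2(1-e(t)),\qquad\text{whence}\qquad\int_0^1(1-e)=\frac12.$$
The event defining $e$ is increasing. It is invariant under $GL_k(\mathbb F_2)$, which is transitive on the $K-1$ coordinates. For such events, Friedgut and Kalai (1996, Thm. 2.1) proved that $e(t)>\eta$ implies $e(t')>1-\eta$ whenever $t'\ge t+c\ln(1/2\eta)/\ln(K-1)$, where $c$ is absolute.

As $e(0)=0$, we may choose $t_0$ with $e(t_0)=2/k$. Then $t_0(1-2/k)\le1/2$. Moreover, $e(t)>1-1/k$ for $t\ge t_0+O(\ln k/k)$. Therefore $1-\Gamma(1/2,\dots,1/2)=2\int_{1/2}^1(1-e)=O(\ln k/k)$. □

Let $\Omega=\{-1,1\}^m$, with uniform measure $\mu$, and let $\mathcal H$ be the set of functions $\Omega\to[0,1]$. For $\alpha\subseteq\{1,\dots,m\}$ put $\chi_\alpha(y)=\prod_{i\in\alpha}y_i$ and $\hat h(\alpha)=\mu(h\chi_\alpha)$. Define
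$$\mathcal D=\{\alpha\mid|\alpha|\le d\},\qquad Th=\sum_\alpha\rho^{|\alpha|}\hat h(\alpha)\chi_\alpha,\qquad\operatorname{Inf}_i(h)=\sum_{\alpha\ni i}\hat h(\alpha)^2.$$
Let $h^J$ be the average of $h$ over the coordinates outside $J$. Both $T$ and $h\mapsto h^J$ preserve $\mathcal H$, and neither increases any $\operatorname{Inf}_i$. For $h\in\mathcal H$,
$$\sum_i\operatorname{Inf}_i(Th)\le\max_jj\rho^{2j}\le\frac1{1-\rho}=\sqrt k.\tag{A.2}$$

Take independent uniform $p_1,\dots,p_m\in\mathcal R_r$, and set $X_z=((-1)^{p_i(z)})_{i\le m}\in\Omega$. Obtain $Y_z$ from $X_z$ by flipping each coordinate with probability $(1-\rho)/2$, all flips being independent. By Lemma 8(a), any $5\ell+2$ of the $X_z$ are independent and uniform, and the same holds for the $Y_z$.

Write $h(Y)=(h(Y_z))_{z\in Z}$, and similarly $h(X)$. For $R\subseteq Z$ with $|R|\le\ell$ and $\mathbf y\in\Omega^R$, define
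$$G_R(h;\mathbf y)=\mathbb E\big[\partial_R\Gamma(h(Y))\mid(Y_z)_{z\in R}=\mathbf y\big],\qquad G(h)=\mathbb E\,\Gamma(h(Y)).$$
Thus $G=G_\emptyset$. By (A.1),
$$G_{\{z\}}\ge0,\qquad G_{\{z,z'\}}\le0,\qquad|G_R|\le2^{|R|},\qquad G(h')\le G(h)+2\mu\big((h'-h)^+\big).\tag{A.3}$$
For a measure $\xi$ on $\Omega$ and $|R|\le2$, define the Taylor polynomial
$$\Pi_R(h,\xi;\mathbf y)=\sum_{\substack{S\subseteq Z\setminus R\\|S|\le\ell-|R|}}\int_{\Omega^S}G_{R\cup S}(h;\mathbf y,\cdot)\;d(\xi-h\mu)^{\otimes S}.$$

**Lemma 9** *Let $h,h'\in\mathcal H$ satisfy $|\hat h(\alpha)-\hat h'(\alpha)|\le2\tau$ for every $\alpha\in\mathcal D$. Then, for all $|R|\le2$ and $\mathbf y\in\Omega^R$,*
$$|\Pi_R(h,h'\mu;\mathbf y)-G_R(h';\mathbf y)|\le K^{-\ell}.$$

**Proof** Take all expectations conditionally on $(Y_z)_{z\in R}=\mathbf y$. Under this conditioning the polynomials $p_i$ are still independent, and any $5\ell$ of the $X_z$ with $z\notin R$ are independent and uniform.

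Put $\Phi=\partial_R\Gamma$ and $H(g)=\mathbb E\,\Phi(g(X))$. The function $\Phi$ is multi-affine and does not depend on the coordinates in $R$. Averaging over the flips outside $R$ therefore gives $G_R(g;\mathbf y)=H(Tg)$.

Let $g,g'\in\mathcal H$ and $6\le j\le5\ell$. Taylor's formula, (A.1) and independence give
$$\Big|H(g')-\sum_{\substack{S\subseteq Z\setminus R\\|S|<j}}\mathbb E\Big[\partial_S\Phi(g(X))\prod_{z\in S}(g'-g)(X_z)\Big]\Big|\le\binom Kj2^{j+2}\|g'-g\|_1^j\le\big(K\|g'-g\|_2\big)^j.\tag{A.4}$$

Apply this with $j=5\ell$ and with $g$ the average of $g'$ over coordinate $i$. Then $(g'-g)(y)$ is $y_i$ times a function of the other coordinates. The signs $X_{z,i}$ are independent of all other coordinates, and their product over $S$ has mean zero when $1\le|S|<j$. Only the term $S=\emptyset$ survives, so
$$|H(g')-H(g)|\le\big(K^2\operatorname{Inf}_i(g')\big)^{5\ell/2}.\tag{A.5}$$

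Let $J$ be the set of $i$ for which $\operatorname{Inf}_i(Th)$ or $\operatorname{Inf}_i(Th')$ exceeds $K^{-4}$. By (A.2), $|J|+1\le K^5$. For $t\in[0,1]$ put
$$g_t=T(h+t(h'-h)),\qquad\phi(t)=H(g_t),\qquad\phi^*(t)=H(g_t^J).$$
Both $\phi$ and $\phi^*$ are polynomials of degree at most $K$. By convexity, $\operatorname{Inf}_i(g_t)\le K^{-4}$ for $i\notin J$. Averaging out these coordinates one at a time, and using (A.5) and (A.2), we obtain
$$\max_{[0,1]}|\phi-\phi^*|\le\sqrt k\,K^{4-5\ell}\le K^{5-5\ell}.$$

For a polynomial $\psi$, write
$$\operatorname{Rem}\psi=\psi(1)-\sum_{j\le\ell-|R|}\psi^{(j)}(0)/j!.$$
Expanding $\phi(t)=\mathbb E\,\Phi\big(h(Y)+t(h'-h)(Y)\big)$ in powers of $t$ shows that $\operatorname{Rem}\phi=G_R(h';\mathbf y)-\Pi_R(h,h'\mu;\mathbf y)$.

Markov's inequality for polynomials of degree at most $K$ states that $\max_{[0,1]}|\psi'|\le2K^2\max_{[0,1]}|\psi|$. Iterating it gives
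$$|\operatorname{Rem}(\phi-\phi^*)|\le K^{3\ell}K^{5-5\ell}\le K^{-\ell}/2.$$

It remains to bound $\operatorname{Rem}\phi^*$. Separating the coefficients with $|\alpha|\le d$ from the others,
$$\|g_1^J-g_0^J\|_2^2\le(|J|+1)^d\,4\tau^2+\rho^{2d}\le4K^{-d}+e^{-6k}\le K^{-6}.$$
Now (A.4), with $j=\ell-|R|+1$, gives $|\operatorname{Rem}\phi^*|\le K^{-2(\ell-1)}\le K^{-\ell}/2$. □

We next fix a finite set of base points for these polynomials. Put $N=64\tau^{-2}$. Let $\mathcal N$ be the set of $c\in\mathbb Z^{\mathcal D}$ that have at most $N$ non-zero entries and for which some $h\in\mathcal H$ satisfies
$$|\hat h(\alpha)-\tau c_\alpha|\le\tau\qquad\forall\alpha\in\mathcal D.$$
Choose one such $h_c$ for each $c\in\mathcal N$. Let $J_c$ be the union of the $\alpha$ with $c_\alpha\ne0$, so that $|J_c|\le dN$. Replacing $h_c$ by $h_c^{J_c}$ preserves the inequalities above, so we may assume that $h_c$ depends only on the coordinates in $J_c$.

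Let $\mathcal T$ be the following set of *tests* $\Omega\to[-1,1]$:

- the functions $\chi_\alpha$, for $\alpha\in\mathcal D$;
- the functions obtained from $2^{-\ell}G_S(h_c;\cdot)$, for $c\in\mathcal N$ and $1\le|S|\le\ell$, by fixing all but one of its $|S|$ arguments.

The arrays $(Y_{z,i})_{z\in Z}$ are independent for different $i$. Hence $G_S(h_c;\cdot)$ depends on each argument only through the coordinates in $J_c$. It follows that
$$|\mathcal D|\le(m+1)^d,\qquad|\mathcal N|\le(5|\mathcal D|/\tau)^N,\qquad|\mathcal T|\le|\mathcal D|+|\mathcal N|\,\ell(K+1)^\ell2^{\ell dN},$$
and so
$$\ln(2|\mathcal T|)\le\tau^{-3}\ln m.\tag{A.6}$$

Given the random events $A_1,\dots,A_m$, associate with each $x\in\mathcal X$ the point $v_x=(2I_{A_i}(x)-1)_{i\le m}$. These points are independent and uniform in $\Omega$. For $f:\mathcal X\to\mathbb R$, let $\xi_f$ be the measure that puts mass $f(x)/n$ at $v_x$ for each $x$. We call $\tilde f\in\mathcal H$ a *proxy* of $f$ if
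$$|\xi_f(\varphi)-\mu(\tilde f\varphi)|\le\Delta\qquad\forall\varphi\in\mathcal T.$$

**Lemma 10** *Assume that $n\ge K^{250d}\ln m$. With probability at least $1-2\Delta$, both of the following hold:*

(a) *every $f\in[0,1]^{\mathcal X}$ has a proxy;*

(b) *the constant $1/2$ is a proxy of $I_B$ for all but a fraction $\Delta$ of the events $B$.*

**Proof** By (A.6), $\ln(2|\mathcal T|)/n\le K^{-d}\Delta^4$.

(a) Let $\mathcal V$ be the convex hull of $\pm\mathcal T$, and let $\nu=\xi_1$ be the empirical measure of the $v_x$. Put $D=\max_{\psi\in\mathcal V}(\nu(\psi^+)-\mu(\psi^+))$, which is non-negative.

We use the standard bounds for Rademacher averages (Shalev-Shwartz & Ben-David, 2014, Ch. 26). By symmetrisation, $\mathbb ED$ is at most twice the average of the class $\{\psi^+\mid\psi\in\mathcal V\}$. Neither the 1-Lipschitz map $\psi\mapsto\psi^+$ nor the passage to convex hulls increases this average. A class of $M$ functions bounded by $1$ has average at most $\sqrt{2\ln M/n}$. Therefore
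$$\mathbb ED\le2\sqrt{2\ln(2|\mathcal T|)/n}\le\Delta^2,$$
and $D\le\Delta$ with probability at least $1-\Delta$. In that case the minimax theorem gives, for every $f\in[0,1]^{\mathcal X}$,
$$\min_{h\in\mathcal H}\max_{\psi\in\mathcal V}\big(\xi_f(\psi)-\mu(h\psi)\big)=\max_{\psi\in\mathcal V}\big(\xi_f(\psi)-\mu(\psi^+)\big)\le D\le\Delta.$$

(b) Let $B$ be a further independent random event. The variables $I_B(x)\varphi(v_x)$ are independent, lie in $[-1,1]$ and have mean $\mu(\varphi)/2$. By Hoeffding's inequality, $1/2$ fails to be a proxy with probability at most $2|\mathcal T|e^{-n\Delta^2/2}\le\Delta^2$. Now apply Markov's inequality to the conditional probability of failure given the $A_i$. □

**Proof of Theorem 3** By enlarging $C_0$, we may assume that $L_m$ is large. Choose the largest odd $k$ with $K^{250d}\le n/\ln m$. Then $k$ is of order $L_m^{2/5}$, so it suffices to prove the theorem with $O(\ln k/\sqrt k)$ in place of $\varepsilon_0$. Assume that the conclusions of Lemma 10 hold.

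*Step 1: gluing.* Fix a smooth $\omega:\mathbb R\to[0,1]$ that equals $1$ on $[-1/4,1/4]$, vanishes outside $(-3/4,3/4)$, and satisfies $\sum_{j\in\mathbb Z}\omega(t-j)=1$. For $c\in\mathbb Z^{\mathcal D}$ put
$$w_c(f)=\prod_{\alpha\in\mathcal D}\omega\big(\xi_f(\chi_\alpha)/\tau-c_\alpha\big).$$
These functions form a locally finite partition of unity on $\mathbb R^{\mathcal X}$. Define the smooth function
$$F(f)=\sum_{c\in\mathcal N}w_c(f)F_c(f),\qquad\text{where }F_c(f)=\Pi_\emptyset(h_c,\xi_f).$$
Write $\nabla_x=n\,\partial/\partial f(x)$.

Fix $f\in[0,1]^{\mathcal X}$ and any proxy $\tilde f$ of it. Call $\alpha\in\mathcal D$ *large* if $|\xi_f(\chi_\alpha)|>\tau/4$. In that case $|\mu(\tilde f\chi_\alpha)|>\tau/8$, so by Parseval's identity at most $N$ indices are large.

Call $c$ *active* if $w_c$, or one of its derivatives of order at most two, is non-zero at $f$. An active $c$ vanishes at every index that is not large, and satisfies $|\xi_f(\chi_\alpha)-\tau c_\alpha|\le3\tau/4$ for all $\alpha$. Thus $\tilde f$ witnesses that $c\in\mathcal N$. Moreover, the Fourier coefficients of $h_c$ and $\tilde f$ differ by at most $2\tau$ on $\mathcal D$.

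Only the factors with large indices contribute to the derivatives of $w_c$, and $|\nabla_x\xi_f(\chi_\alpha)|=1$. Consequently, for some $W=O(N/\tau)=O(K^{9d})$, at the point $f$ we have
$$\sum_c|\nabla_xw_c|\le W,\qquad\sum_c|\nabla_x\nabla_{x'}w_c|\le W^2.\tag{A.7}$$
The same sums without absolute values are zero.

*Step 2: the active polynomials nearly agree.* Let $c$ be active and $|R|\le2$. In each term of $\Pi_R(h_c,\xi_f;\mathbf y)$, replace $\xi_f$ by $\tilde f\mu$, one factor at a time. When the other variables are fixed, the integrand is $2^\ell$ times a test. Each of the other factors has total variation at most $2$. The total change is therefore at most $(K+1)^\ell\,\ell\,4^\ell\Delta\le K^{-\ell}$. Together with Lemma 9, this gives
$$|\Pi_R(h_c,\xi_f;\mathbf y)-G_R(\tilde f;\mathbf y)|\le2K^{-\ell}.$$

Differentiating the definition of $F_c$,
$$\nabla_xF_c(f)=\sum_z\Pi_{\{z\}}(h_c,\xi_f;v_x),\qquad\nabla_x\nabla_{x'}F_c(f)=\sum_{z\ne z'}\Pi_{\{z,z'\}}(h_c,\xi_f;v_x,v_{x'}).$$
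Put $\delta=2K^{2-\ell}$. Then $F_c$, $\nabla_xF_c$ and $\nabla_x\nabla_{x'}F_c$ at $f$ are within $\delta$ of
$$G(\tilde f),\qquad a_x=\sum_zG_{\{z\}}(\tilde f;v_x),\qquad a_{xx'}=\sum_{z\ne z'}G_{\{z,z'\}}(\tilde f;v_x,v_{x'}),$$
respectively. These three numbers do not depend on $c$. By (A.3), $a_x\ge0$ and $a_{xx'}\le0$.

*Step 3: submodularity.* Since the derivatives of the weights add up to zero, the product rule gives
$$\nabla_xF=\sum_cw_c\nabla_xF_c+\sum_c(\nabla_xw_c)\big(F_c-G(\tilde f)\big),$$
$$\begin{aligned}\nabla_x\nabla_{x'}F={}&\sum_cw_c\nabla_x\nabla_{x'}F_c+\sum_c(\nabla_xw_c)(\nabla_{x'}F_c-a_{x'})\\&+\sum_c(\nabla_{x'}w_c)(\nabla_xF_c-a_x)+\sum_c(\nabla_x\nabla_{x'}w_c)\big(F_c-G(\tilde f)\big).\end{aligned}$$
We have $(1+W)^2\delta=O(K^{2-2d})\le1/K$. By (A.7) and Step 2, it follows that throughout $[0,1]^{\mathcal X}$,
$$\nabla_xF\ge-1/K,\qquad\nabla_x\nabla_{x'}F\le1/K,\qquad|F(f)-G(\tilde f)|\le\delta.$$

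Let $\bar f$ be the mean of $f$ over $\mathcal X$, and put $F^+(f)=F(f)+(3\bar f-\bar f^2)/K$. On $[0,1]^{\mathcal X}$, the first derivatives of $F^+$ are non-negative and its second derivatives are non-positive. Hence
$$u(A)=F^+(I_A)-F^+(0)$$
is increasing and submodular, with $u(\emptyset)=0$. The function $0$ is its own proxy and $G(0)=0$, so
$$|u(A)-G(\tilde f)|\le2\delta+2/K\le3/K\quad\text{for every proxy }\tilde f\text{ of }I_A.\tag{A.8}$$

*Step 4: the values of $u$.* By (A.8), Lemma 10(b) and Lemma 8(c), we have $u(B)\ge1-O(\ln k/k)$ for all but a fraction $\Delta$ of the events $B$. Since $u$ is increasing and $G\le1$, also $|u(\mathcal X)-1|=O(\ln k/k)$.

Let $h$ be the indicator of $\{y_i=1\}$, and let $\tilde f$ be a proxy of $I_{A_i}$. The function $1-h=(\chi_\emptyset-\chi_{\{i\}})/2$ has integral zero under $\xi_{I_{A_i}}$. Hence $\mu((\tilde f-h)^+)=\mu(\tilde f(1-h))\le\Delta$, and $G(\tilde f)\le G(h)+2\Delta$ by (A.3).

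The set $\{z\mid Y_{z,i}=1\}$ differs from $\{p_i=0\}$ in $K(1-\rho)/2$ points on average. By Lemma 8(b) and (A.1), $G(h)\le1/2+(r+1)/\sqrt k$. As $r=O(\ln k)$, we obtain $u(A_i)\le1/2+O(\ln k/\sqrt k)$. Reversing the sign of coordinate $i$ gives the same bound for $u(A_i^c)$.

The conjugate of $\overline P=u/u(\mathcal X)$ is therefore 2-monotone and satisfies (a) and (b). □

The next lemma is the sampling argument of Chekuri et al. (2026, Thm. 2.16), in the form that we need.

**Lemma 11** *Let $\mathcal C$ have size at most $b$, and let $A_1,\dots,A_m$ be independent random events with $m\ge n^2b$. With probability at least $1-e^{-b}$,*
$$\operatorname{imp}(\underline Q)\le\max_i\big(\overline Q(A_i)-\underline Q(A_i)\big)+5/n\qquad\forall\underline Q\in\mathcal C.$$

**Proof** Choose a member of $\mathcal C$ in each covering set. For each representative, the average imprecision of $A_1,\dots,A_m$ falls short of the mean imprecision by more than $1/n$ with probability at most $e^{-2m/n^2}\le e^{-2b}$. This is Hoeffding's inequality. The probability that it happens for some representative is at most $2^be^{-2b}\le e^{-b}$.

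Passing between $\underline Q$ and its representative changes the imprecision of each event by at most $2/n$, and we do so twice. □

**Proof of Theorem 5** Say that $A$ *separates* two outcomes if it contains exactly one of them. Consider the following linear program. Its variables are an additive set function $p$ with $p(\mathcal X)=1$, and weights $w_{xy}\ge0$ on unordered pairs. We maximise $\sum w_{xy}$ subject to
$$\overline Q(A):=p(A)+\sum_{\{x,y\}\text{ separated by }A}w_{xy}\le\overline P(A)\qquad\forall A\subseteq\mathcal X.$$
The program is feasible and bounded. Let $\lambda$ be its value.

For an optimal solution, the conjugate $\underline Q$ has mass $2w_{xy}$ on each pair, mass $\underline Q(\{x\})\ge\underline P(\{x\})\ge0$ on each singleton, and no other mass. It is thus a 2-additive belief function and an inner approximation, with $\operatorname{imp}(\underline Q)=\lambda$. Write $I=\operatorname{imp}(\underline P)$. If $\lambda\ge I/(16\ln(2n/s))$, then (a) holds, so assume the contrary.

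By duality there are $q_A\ge0$ and $\beta\in\mathbb R$ such that
$$\sum_Aq_AI_A\equiv\beta,\qquad\sum_{A\text{ separates }x,y}q_A\ge1\quad(x\ne y),\qquad\sum_Aq_A\overline P(A)-\beta=\lambda.$$
Put $q=\sum_Aq_A\ge1$, and let $S$ take the value $A$ with probability $q_A/q$.

For a 2-monotone $\underline Q\ge\underline P$, define
$$\overline Q_S(A)=\overline Q(A\cap S)+\overline Q(A\cup S)-\overline Q(S).$$
This function is increasing, submodular and normalised. It satisfies $\overline Q_S\le\overline Q$ and $\overline Q_S(S)+\overline Q_S(S^c)=1$.

Given $A$, choose $P\in\mathcal M(\underline Q)$ with $P(A)=\overline Q(A)$. Then $\overline Q_S(A)\ge\overline Q(A)+P(S)-\overline P(S)$. Since $\mathbb EP(S)=\beta/q$, we get $\mathbb E\,\overline Q_S(A)\ge\overline Q(A)-\lambda/q$. Averaging over $A$,
$$\mathbb E\operatorname{imp}(\underline Q_S)\ge\operatorname{imp}(\underline Q)-2\lambda/q.$$

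Starting from $\underline P$, apply this operation with independent copies $S_1,\dots,S_j$ of $S$, where $j=\lceil2q\ln(2n/s)\rceil\le4q\ln(2n/s)$. The result $\underline Q$ is a 2-monotone inner approximation, and
$$\mathbb E\operatorname{imp}(\underline Q)\ge I-8\lambda\ln(2n/s)\ge I/2.$$

Each $S_i$ satisfies $\overline Q(S_i)+\overline Q(S_i^c)=1$, because further inner approximation preserves this identity. Add the submodular inequalities for the pairs $(A,S_i)$ and $(A\cup S_i,S_i^c)$. This gives $\overline Q(A\cap S_i)+\overline Q(A\setminus S_i)\le\overline Q(A)$, and equality follows by subadditivity. Thus $\overline Q$ is additive over the atoms generated by $S_1,\dots,S_j$.

The expected number of ordered pairs of distinct outcomes in a common atom is at most $n^2e^{-j/q}\le s^2/4$. An atom with more than $s$ elements contains at least $s^2$ such pairs, so it occurs with probability at most $1/4$. As $\operatorname{imp}(\underline Q)\le I$ always, these outcomes contribute at most $I/4$ to the expectation. Some other outcome therefore has $\operatorname{imp}(\underline Q)\ge I/4$, which proves (b). □

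**Proof of Theorem 1** (i) By enlarging $C$, we may assume that $L$ is large. Take $m=n^2b$. Then $b\le m\le b^2$, so $L_m=L-O(1)$ and $\varepsilon_0=O(L^{-1/5}\ln L)$. We may also assume that $\varepsilon_0\ge1/n$.

With positive probability, the conclusions of Theorem 3 and Lemma 11 hold together. For the resulting $\underline P$,
$$\operatorname{imp}(\underline P)=1-2^{1-n}\sum_B\underline P(B)\ge1-4\varepsilon_0.$$
An inner approximation $\underline Q\in\mathcal C$ has imprecision at most $2\varepsilon_0$ on each $A_i$. Hence $\operatorname{imp}(\underline Q)\le2\varepsilon_0+5/n\le7\varepsilon_0$.

(ii) Let $s=\lfloor\frac12\log_2b\rfloor$, and let $\mathcal C$ consist of the 2-additive belief functions and the $s$-block models. A model of the first kind is specified by at most $n^2$ masses, to accuracy $n^{-3}$. One of the second kind is specified by a partition and at most $n2^s$ values, to accuracy $n^{-2}$. The size of $\mathcal C$ is thus $O((n^2+n\sqrt b)\log n)$, which is at most $b$ for large $n$. Since $\ln(2n/s)\le L$, Theorem 5 completes the proof. □

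**Proof of Corollary 2** In (i), $0.01\ln n\le L\le\ln n$ for large $n$.

For (ii) and (iii), take $b=\lfloor2^{an}\rfloor$, so that $L\to\ln(16/a)$. Item (iii) follows from Theorem 1(ii). For (ii), choose $a$ so that $\ln(16/a)$ is a sufficiently large absolute multiple of $\theta^{-6}$. Then $\varepsilon<\theta/2$, and we apply Theorem 1(i) and Eq. (1). □

**Proof of Corollary 4** Apply Theorem 3, and Lemma 11 with $\mathcal C=\mathcal C_\infty$ and $b=4n^4$. By (a), the model $\underline P$ of Theorem 3 is an inner approximation of $\underline E$. By (b), $d_{\rm BV}(\underline E,\underline P)\le\sum_B\underline P(B)\le2\varepsilon_02^n$.

As in the proof of Theorem 1(i), $\operatorname{imp}(\underline E)\ge1-4\varepsilon_0$, while every inner approximation in $\mathcal C_\infty$ has mean imprecision at most $7\varepsilon_0$. Now use Eq. (1). □

**Proof of Proposition 6** (i) Feldman and Vondrák (2016, Thm. 1.1) proved the following. Every submodular function with values in $[0,1]$ is within $\eta$, in root mean square, of such a function that depends on $O(\eta^{-2}\ln(1/\eta))$ elements.

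Take $\eta=\theta/4$, assuming as we may that $\theta<1$, and round the values of these functions to multiples of $\eta$. This leaves $n^{O_\theta(1)}$ functions. For each of them keep, if there is one, a 2-monotone model whose conjugate is within $2\eta$ of it in mean. The triangle inequality completes the proof.

(ii) The function $\overline P-\underline P$ is non-negative, symmetric and submodular. The mean of such a function is at least half of its maximum $\delta$ (Feige et al., 2011, Thm. 2.1). Take any $P_0\in\mathcal M(\underline P)$, and put $\underline Q(A)=\max\{P_0(A)-\delta,0\}$ for $A\ne\mathcal X$. Then $\underline Q\le\underline P$ and $\operatorname{imp}(\underline Q)\le2\delta\le4\operatorname{imp}(\underline P)$.

(iii) We use the marginal construction of Grabisch and Miranda (2008). Let $\mathcal X=\{1,\dots,n\}$ and $[j]=\{1,\dots,j\}$. For $j<i$ and $A\subseteq[j-1]$, put
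$$D_{ij}(A)=\underline P(A\cup\{i,j\})-\underline P(A\cup\{i\})-\underline P(A\cup\{j\})+\underline P(A).$$
Telescoping twice gives
$$\underline P(A)=\sum_{i\in A}\underline P(\{i\})+\sum_{i,j\in A,\ j<i}D_{ij}(A\cap[j-1]).$$
By 3-monotonicity, $D_{ij}$ is non-negative and increasing. The masses $\underline P(\{i\})$ on singletons and $D_{ij}([j-1])$ on pairs therefore define a belief function $\underline Q\ge\underline P$. If $M$ is the total mass on pairs, then $\operatorname{imp}(\underline Q)=M/2$ and $\operatorname{imp}(\underline P)\le M$. □

**Proof of Proposition 7** The mean of $\underline P(B)+\underline P(B^c)$ over $B$ is at most $\varepsilon$, and so is the mean of $1-\underline Q(B)-\underline Q(B^c)$. By Markov's inequality, both quantities are less than $1/3$ for all but a fraction $6\varepsilon$ of the events.

For such an event, both bets have lower expectation less than $1/3$ under $\underline P$, which gives (i). Under $\underline Q$, one of the bets has lower expectation greater than $1/3$. It is then strictly better than the sure utility under every measure in $\mathcal M(\underline Q)$, which gives (ii). □
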